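# Non-Degenerate Critical Points of the Radius Margin Quotient Are Bayes Consistent for Gaussian Kernels of Bounded Width and Regular Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the radius margin quotient of the 2-norm support vector machine as a function of both $C$ and the kernel. The kernel is a radial, diagonal or general Gaussian whose widths stay below a fixed bound. The quotient is known to have degenerate optima at very narrow kernels, created by the closest training examples. We prove that on large samples these are the only harmful ones. Suppose that the dimension is fixed, the class densities are bounded and Hölder continuous in $L^1$, and the label depends on the input. Then, with probability tending to one, every critical point is of one of two kinds. Either the off-diagonal entries of its Gram matrix have a sum that is polylogarithmic in the sample size, or its classifier is arbitrarily close to Bayes optimal. As a consequence, descent from the initial width of Jaakkola et al., with $C$ optimized first, is Bayes consistent.

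## 1 Introduction

Let $\ell$ examples $(x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$ be drawn independently from an unknown distribution $\nu$. Before a support vector machine (SVM) can be trained on them, a kernel and a regularization parameter $C$ must be selected. Chapelle et al. [1] proposed to do this by gradient descent on the radius margin quotient $R^2/\gamma^2$. The method was developed further for radial Gaussian kernels in [2] and for Gaussians with a full covariance matrix in [3]. Since the objective is not convex, the method delivers a critical point, and its success depends on what the critical points are.

Glasmachers [4] showed that optima can be meaningless. At fixed $C$, the boundary $\sigma\to0$ of the radial family is a local minimum exactly when the two closest examples carry different labels. He recommended the initialization of [5] to avoid this trap, and he left the optima away from the boundary unexplained. Multi-modality has also been a motive for evolutionary search [6].

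We prove a converse to his result. Under the assumptions listed in the abstract, and with $C$ optimized along with the kernel, $R^2/(\ell\gamma^2)$ has asymptotically at most two critical values. One belongs to degenerate kernels, which for the radial family means widths at most the closest pair distance $\ell^{-2/n}$, up to logarithmic factors. The other belongs to Bayes consistent classifiers.

The main difficulty is the range of widths from $\ell^{-2/n}$ up to the nearest neighbour distance $\ell^{-1/n}$. Near its upper end the Gram matrix is close neither to the identity nor to a population operator. We show that this range contains no critical point, because there is always a descent direction: widen the kernel, and lower $C$ so that the kernel volume times $C/(1+C)$ stays constant.

Earlier theory does not reach this range. The limits in [4, 7] are taken at a fixed sample. The usual consistency theorems [8] concern prescribed parameter sequences or validation on a grid. The closest result on all stationary points is that of Ruan, Liu and Jordan [9], who treat feature selection with a kernel ridge objective, a prescribed ridge parameter and bounded inverse widths. Li and Ruan [10] study the corresponding population landscape and show that it can have several local minima.

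## 2 The Model Selection Objective

Write $g(x)=\mathbb E[y\mid x]$. We make the following assumption throughout.

**(A)** The distribution $\nu$ has bounded densities $p_{+1},p_{-1}$, that is, $\nu(S\times\{y\})=\int_Sp_y$. For some $\zeta>0$ they satisfy $\int|p_y(x+h)-p_y(x)|\,dx\le c\|h\|^\zeta$ for all $h$. The function $g$ is not almost surely constant.

Discontinuous densities, unbounded supports and noise-free labels are allowed. The least squares risks of the best predictor and of the best constant are
$$V^*=1-\mathbb E g^2\quad<\quad V_0=1-(\mathbb Ey)^2 .$$

Fix $\bar\sigma>0$. We consider the kernels
$$k_B(x,x')=\exp\big(-\|B(x-x')\|^2/2\big),\qquad B=\operatorname{diag}(1/\sigma_1,\dots,1/\sigma_n)\,O,$$
with $O$ orthogonal and widths $0<\sigma_1\le\dots\le\sigma_n\le\bar\sigma$. The *volume* of the kernel is $v=\sigma_1\cdots\sigma_n$, and $\mathcal H_B$ is its reproducing kernel Hilbert space.

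Let $K$ be the Gram matrix, $A=K-I$ and $Z=\sum_{i,j}A_{ij}$. The 2-norm SVM is the hard margin machine for $K+I/C$. Scaling this matrix does not change the quotient, so we use
$$G=I+\theta A=\theta K+(1-\theta)I,\qquad \theta=\frac{C}{1+C}\in(0,1].$$
The value $\theta=1$ is the hard margin case. We assume that both classes occur and that the inputs are distinct, which fails only with exponentially small probability. The objective is $Q=R^2W$, where
$$R^2=1-\min_{\beta\ge0,\ \sum\beta_i=1}\beta^TG\beta,\qquad W=\frac1{\gamma^2}=\max_{y_ia_i\ge0,\ \sum a_i=0}\big(2y^Ta-a^TGa\big).$$

Let $\beta$ and $a$ be the unique optimizers, and put $\alpha_i=y_ia_i$. There is an offset $b$ with
$$y_i\big((Ga)_i+b\big)\ge1,\quad\text{with equality if }\alpha_i>0. \tag{1}$$
Hence $W=y^Ta=a^TGa$. The decision function is $f=w+b$ with $w=\theta\sum_ia_ik_B(x_i,\cdot)$. Its slacks are $\xi_i=(1-y_if(x_i))_+=(1-\theta)\alpha_i$. We write $\bar f$ for $f$ clipped to $[-1,1]$. Along any smooth path of parameters we have [1]
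$$\dot Q=-R^2\,a^T\dot Ga-W\,\beta^T\dot G\beta. \tag{2}$$

If the smallest width has multiplicity $m$, let $B_s$ arise from $B$ by multiplying these $m$ widths by $e^{s/m}$. Its volume is $e^sv$. We call $(B,\theta)$ *critical* if

1. $\partial Q/\partial\theta=0$, or $\theta=1$ and $\partial Q/\partial\theta\le0$; and
2. $\sigma_1=\bar\sigma$, or $\frac{d}{ds}Q(B_s,\theta)\ge0$ at $s=0$.

Every local minimum and every first order stationary point of $Q$ over the radial, the diagonal or the general family is critical in this sense. This includes points on the boundary of the parameter domain.

Put $a^0_i=y_i-\bar y$, where $\bar y$ is the mean label, and $W_0=\|a^0\|^2=\ell(1-\bar y^2)$. This is the solution for $A=0$ found in [4].

**Lemma 1.** *We always have $R^2\ge1-(\ell+Z)/\ell^2$, $\beta^TA\beta\le Z/\ell^2$ and $Q\ge W_0-5Z-1$. For $\theta<1$,*
$$W\le W_0-\theta\,a^{0T}Aa^0+\frac{\theta^2}{1-\theta}\|Aa^0\|^2. \tag{3}$$
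*If condition 1 holds and $\ell+Z\le\ell^2/4$, then*
$$W\le2\ell,\qquad\|a\|^2\le2\ell,\qquad\|a-a^0\|^2\le5\theta Z,\qquad W\le W_0+2Z/\ell .$$

*Proof.* The first two claims follow by comparing $\beta$ with the uniform vector and using $\|\beta\|^2\ge1/\ell$. With $u=a-a^0$, the feasibility of $a^0$ gives
$$W=W_0-\|u\|^2-\theta a^TAa\ \ge\ W_0-\theta a^{0T}Aa^0\ \ge\ W_0-4\theta Z. \tag{4}$$
This yields the bound on $Q$. The first expression also equals $W_0-\theta a^{0T}Aa^0-2\theta u^TAa^0-u^TGu$, and $G\succeq(1-\theta)I$ gives (3).

Under the additional hypotheses, (2) shows that $a^TAa\ge-\frac43WZ/\ell^2\ge-W/3$. Thus $\|a\|^2\le\frac43W\le\frac43\sqrt\ell\,\|a\|$. It follows that $\|a\|\le\frac43\sqrt\ell$, $W\le\frac43\ell$ and $a^TAa\ge-2Z/\ell$. Inserting the last bound into (4) completes the proof. □

## 3 Properties of the Gaussian Kernel on Random Samples

Let $\kappa_0\ge1$ be a sufficiently large constant depending only on $n$. Put
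$$\Lambda=\log\ell,\quad D=\Lambda^{n+3},\quad\delta=\Lambda^{-\kappa_0},\quad q=e^{-\delta},\quad L=\delta^{-9},\quad\kappa=(36n+10)\kappa_0 .$$
A kernel is *degenerate* if $v<\Lambda^\kappa/\ell^2$, *wide* if $v>\Lambda^2/\ell$, and *intermediate* otherwise. We write $t=\ell v$ and $N=\ell^2v$.

Throughout, $\ell$ is large, and $c$ denotes positive constants depending on $\nu$ and $\bar\sigma$. We write $X\lesssim Y$ if $X\le\Lambda^{c_0}Y$ for an exponent $c_0$ that depends only on $n$, and in particular **not on $\kappa_0$**. A quantity is *negligible* if it is smaller than every fixed negative power of $\ell$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**Configurations.** A configuration $\chi$ is a finite set of labelled points $(z_i,y_i)$. Its matrix $A$ has the off-diagonal entries $e^{-\|z_i-z_j\|^2/2}$. The sample defines the configuration $\chi_B=\{(Bx_i,y_i)\}$.

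Two distinct points are *neighbours* if their distance is at most $2\Lambda$, and $P$ denotes the number of ordered pairs of neighbours. For all other pairs $A_{ij}$ is negligible. We call $\chi$ *sparse* if it has at most $2\ell$ points, each with at most $D-1$ neighbours. In that case the row sums of $A$ are at most $D$, and for every vector $u$,
$$\|A\|\le D,\qquad Z\le P+1,\qquad\|Au\|^2\le DZ\max_ju_j^2. \tag{5}$$

**Reduction to a Poisson sample and fixed parameters.** We use two standard devices of geometric probability [11]. First, if the sample size is Poisson with mean $\ell$, then $\chi_B$ is a Poisson process with intensities $\mu_y(z)=t\,p_y(B^{-1}z)\le ct$. Conditioning on the size being $\ell$ multiplies probabilities by $O(\sqrt\ell)$. So events that hold w.o.p. carry over to the original sample.

Second, non-degenerate kernels have $\sigma_1\ge\ell^{-2}$. For each multiplicity $m$, their parameters $(O,\sigma)$ have an $\ell^{-20}$-net of polynomial size. Passing to a net point changes all distances by a factor $1+O(\ell^{-18})$, and all entries of $A$ by $O(\ell^{-18})$.

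For a function $h$ of configurations, define
$$S_h(\chi)=L^{-n}\int h\big(\chi\cap(z+[0,L)^n)\big)\,dz .$$
This is the sum of $h$ over the cubes of a grid of side $L$, averaged over all shifts of the grid.

**Lemma 2.** *Let $B$ be a fixed intermediate kernel and let $|h(\chi)|\le H|\chi|(|\chi|-1)$. For the Poisson sample, w.o.p.,*
$$|S_h(\chi_B)-\mathbb ES_h(\chi_B)|\lesssim H\delta^5N .$$

*Proof.* Put $m_0=L^n\Lambda^3$. A cube of side $2L$ contains at most $cL^n\Lambda^2$ points on average. The Poisson tail bound, applied around each sample point, shows that w.o.p. no cube of side $L$ contains more than $m_0$ points. Since $|S_h|\le H|\chi_B|^2$, we may set $h=0$ on configurations with more than $m_0$ points. This changes $\mathbb ES_h$ by a negligible multiple of $H$.

For a fixed grid the summands are now independent and bounded by $Hm_0^2$. Their second moments add up to at most $H^2m_0^2\cdot\ell\cdot cL^nt\le H^2m_0^4N$. Take $\lambda=\pm(2Hm_0^2\sqrt N)^{-1}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that the centred sum $X$ satisfies $\mathbb Ee^{\lambda X}\le e$. By Jensen's inequality, so does its average over shifts.

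Hence the deviation is w.o.p. at most $\Lambda^2/|\lambda|\lesssim HL^{2n}\sqrt N$. The claim follows from $N\ge\Lambda^\kappa=L^{4n}\delta^{-10}$. □

**Lemma 3.** *W.o.p., for all intermediate $B$, the configuration $\chi_B$ is sparse, $P\lesssim N$, and $a^{0T}Aa^0\ge cN$.*

*Proof.* It suffices to treat a fixed $B$ and a Poisson sample. We use the radius $3\Lambda$ instead of $2\Lambda$ to leave room for the net. A ball of this radius contains at most $c\Lambda^{n+2}$ points on average, so sparsity follows from the Poisson tail bound.

For a pair sum $h=\sum_{i\ne j}\varphi_{ij}$ we have $S_h=\sum_{i\ne j}\tau_{ij}\varphi_{ij}$. Here $1-\tau_{ij}$ is the probability that a randomly shifted grid separates $z_i$ from $z_j$, so
$$1-\tau_{ij}\le\sqrt n\,\|z_i-z_j\|/L. \tag{6}$$
Let $\varphi_{ij}$ indicate a distance of at most $3\Lambda$. Then $h\le2S_h$ and $\mathbb ES_h\le c\Lambda^nN$, and Lemma 2 gives $P\lesssim N$.

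Next let $\varphi_{ij}=(y_i-\mathbb Ey)(y_j-\mathbb Ey)A_{ij}$. The function $\psi=\sum_y(y-\mathbb Ey)p_y$ is nonzero by (A). Since $\|B^{-T}\omega\|\le\bar\sigma\|\omega\|$,
$$\mathbb Eh=\ell^2\iint\psi(x)\psi(x')k_B(x,x')\,dx\,dx'=\frac N{(2\pi)^{n/2}}\int|\hat\psi(\omega)|^2e^{-\|B^{-T}\omega\|^2/2}\,d\omega\ \ge\ cN.$$
By (6), $|h-S_h|\lesssim N/L$, both w.o.p. and in expectation. For large $\kappa_0$, Lemma 2 therefore gives $h=\mathbb Eh+o(N)$ w.o.p. Finally, $|\bar y-\mathbb Ey|\le\ell^{-1/3}$ w.o.p., so replacing $\mathbb Ey$ by $\bar y$ changes $h$ by $o(N)$. □

Both proofs remain valid for volumes up to $2\Lambda^2/\ell$. They therefore also apply to $B_\delta$.

We now fix the offset $b$ and drop the equality constraint. For a configuration $\chi$ put
$$J_\theta(a)=2\sum_i(y_i-b)a_i-a^T(I+\theta A)a,\qquad F_\theta(\chi)=\max_{y_ia_i\ge0}J_\theta(a),\qquad h_\theta=F_\theta-F_0 .$$
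The maximizer of $J_0$ is $a^b_i=y_i(1-y_ib)_+$. Thus $F_0$ is a sum over single points and does not depend on their positions.

In Lemmas 4 to 6 we assume
$$0\le\theta\le1-\delta^2,\qquad|b|\le D^2. \tag{7}$$
Then $I+\theta A\succeq\delta^2I$. The maximizer of $J_\theta$ therefore has norm at most $(1+|b|)\delta^{-2}\sqrt{|\chi|}$, so in a sparse configuration all terms from non-neighbours are negligible. Moreover $0\le F_\theta\le(1+|b|)^2\delta^{-2}|\chi|$, and $h_\theta$ vanishes on single points. Hence Lemma 2 applies to $h_\theta$ with $H\lesssim\delta^{-2}$.

**Lemma 4.** *If $\chi$ is sparse and $P\lesssim N$, where $N\ge1$, then $|h_\theta(\chi)-S_{h_\theta}(\chi)|\lesssim\delta^3N$.*

*Proof.* Let $a$ maximize $J_\theta$ on $\chi$. Fix a grid, and let $A^\times$ consist of the entries of $A$ that join different cubes. The sum of $F_\theta$ over the cubes is the maximum of $\tilde J(a')=J_\theta(a')+\theta a'^TA^\times a'$. The matrix $I+\theta(A-A^\times)$ of this problem is block diagonal and $\succeq\delta^2I$. For feasible $a+u$ we have $\nabla J_\theta(a)^Tu\le0$, and so
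$$\tilde J(a+u)\le\tilde J(a)+2\theta u^TA^\times a-\delta^2\|u\|^2.$$
Consequently
$$|\max\tilde J-F_\theta(\chi)|\le|a^TA^\times a|+\delta^{-2}\|A^\times a\|^2\lesssim\delta^{-2}\sum_{i,j}A^\times_{ij}a_j^2 .$$

The vector $a$ does not depend on the grid. Averaging over shifts with (6), we obtain
$$|h_\theta-S_{h_\theta}|\lesssim\frac1{\delta^2L}\Big(1+\sum_{i,j\text{ neighbours}}a_j^2\Big)\lesssim\frac{N+\|a-a^b\|^2}{\delta^2L}.$$
For $u=a-a^b$, the optimality of $a^b$ for $J_0$ gives
$$0\le J_\theta(a)-J_\theta(a^b)\le2\|u\|\,\|Aa^b\|-\delta^2\|u\|^2.$$
By (5), $\|u\|^2\lesssim\delta^{-4}N$. The lemma follows because $\delta^{-6}/L=\delta^3$. □

The next lemma is the source of the descent direction. Testing a dual problem with some of its variables deleted is familiar from leave-one-out bounds [12]. Here we delete a random fraction of the points and raise $\theta$ to compensate.

Let $\chi_q$ keep each point of $\chi$ independently with probability $q$. Choose a label $y^*$ with $y^*b\le0$. Let $M(\chi)$ count the ordered pairs of points with label $y^*$ whose distance lies in $[1,2]$.

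**Lemma 5.** *For every $\chi$ we have $\mathbb Eh_\theta(\chi_q)\ge q\,h_{q\theta}(\chi)$. If $\chi$ is sparse, then*
$$\mathbb Eh_\theta(\chi_q)-q\,h_{q\theta}(\chi)\gtrsim\theta^2\delta\,M(\chi).$$

*Proof.* Since $\mathbb EF_0(\chi_q)=qF_0(\chi)$, we may argue with $F$ instead of $h$. Let $a$ maximize $J_{q\theta}$ on $\chi$, put $\alpha_i=y_ia_i$, and let $\epsilon_i\in\{0,1\}$ indicate that point $i$ is kept. The vector $\epsilon a=(\epsilon_ia_i)_i$ is feasible for $\chi_q$. Because $A$ has zero diagonal,
$$\mathbb EJ_\theta(\epsilon a)=q\Big(2\sum_i(y_i-b)a_i-\|a\|^2\Big)-q^2\theta\,a^TAa=qF_{q\theta}(\chi).$$
This proves the first claim. For the second we improve this test vector, using the optimality conditions
$$\alpha_i+q\theta y_i(Aa)_i\ge1-y_ib,\quad\text{with equality if }\alpha_i>0. \tag{8}$$
Put $\eta=D^{-32}$ and $\bar b=1+|b|$. Call a point $k$ *loaded* if $\alpha_k>\eta$ and $A_{kk'}\alpha_{k'}>\eta$ for some $k'\ne k$.

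*There are at least $M/D^2$ loaded points.* Let $(i,j)$ be a pair counted by $M$. Suppose that the ball of radius $\Lambda$ around $z_i$ contains no loaded point. By (8), every point $k$ of this ball has $\alpha_k\le\bar b+D\eta+o(1)\le1.01\,\bar b$.

Call a point of the ball heavy if $\alpha_k>\sqrt\eta$. Two heavy points satisfy $A_{kk'}<\sqrt\eta$, so their distance exceeds $2\varrho$, where $\varrho^2=8\log D$. Hence at most one heavy point lies within distance $\varrho$ of $z_i$. Choose $z\in\{z_i,z_j\}$ at distance at least $1/2$ from this point, if it exists. All other heavy points are at distance at least $\varrho-2$ from $z$. Condition (8) at $z$ now gives
$$\bar b\le\sum_ke^{-\|z-z_k\|^2/2}\alpha_k\le1.01\,\bar b\,\big(e^{-1/8}+De^{-(\varrho-2)^2/2}\big)+D\sqrt\eta+o(1)<\bar b,$$
a contradiction. So the ball contains a loaded point. By sparsity, each loaded point serves at most $D^2$ pairs.

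*Each loaded point yields a gain.* Fix a partner $k'$ for each loaded $k$ and put
$$u_k=\lambda(1-\epsilon_{k'})y_{k'},\qquad\lambda=\frac{q\theta\eta}{2D}.$$
Put $u_k=0$ for all other points. The vector $\epsilon(a+u)$ is feasible because $\lambda<\eta$.

If $k$ is loaded and kept, equality in (8) gives
$$\tfrac12\partial_kJ_\theta(\epsilon a)=\theta\sum_jA_{kj}(q-\epsilon_j)a_j .$$
After multiplication by $\epsilon_ku_k$, only the term $j=k'$ has nonzero mean. This mean is
$$\lambda\theta q^2(1-q)A_{kk'}\alpha_{k'}\ \ge\ \lambda\theta q^2(1-q)\eta .$$
Also $\|I+\theta A\|\le2D$ and $\mathbb E(\epsilon_ku_k)^2=\lambda^2q(1-q)$. Expanding the quadratic function $J_\theta$, we see that $\mathbb EJ_\theta(\epsilon(a+u))-\mathbb EJ_\theta(\epsilon a)$ is at least
$$2\lambda\theta\eta q^2(1-q)-2D\lambda^2q(1-q)=\frac{q^3(1-q)\theta^2\eta^2}{2D}\gtrsim\theta^2\delta$$
per loaded point. □

Locally, widening the kernel and then thinning the sample restores the original law. This turns Lemma 5 into a comparison of two kernels on the same sample.

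**Lemma 6.** *There is an exponent $c_0=c_0(n)$, independent of $\kappa_0$, such that w.o.p., for all intermediate $B$ and all $\theta,b$ satisfying (7),*
$$F_\theta(\chi_B)-F_{q\theta}(\chi_{B_\delta})\ \ge\ \big(\Lambda^{-c_0}\theta^2\delta-\Lambda^{c_0}\delta^3\big)N .$$

*Proof.* By the norm bound on the maximizers, the left side changes by $O(1/\ell)$ when $B,\theta,b$ are moved to $\ell^{-20}$-nets. We may therefore fix them and take a Poisson sample.

Write $\chi=\chi_B$, $\chi'=\chi_{B_\delta}$ and $B_\delta=T^{-1}B$. The matrix $T$ stretches the first $m$ coordinates and has determinant $1/q$. The process $\chi'$ has intensities $q^{-1}\mu_y(Tz)$. Hence $\chi'_q$ is a Poisson process with intensities $\mu_y(Tz)$.

*Scaling.* Compare $\chi'_q$ on the cube $z+[0,L)^n$ with $\chi$ on the cube $Tz+[0,L)^n$. After translation to the origin, their intensities have $L^1$ distance
$$\Delta(z)=\sum_y\int_{[0,L)^n}|\mu_y(Tz+Tu)-\mu_y(Tz+u)|\,du .$$
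Since $\|B^{-1}(T-I)u\|\le\sqrt n\,L\sigma_1$, assumption (A) gives $\int\Delta(z)\,dz\le c\,\ell L^n(L\sigma_1)^\zeta$.

Realize both processes inside one Poisson process whose intensity is the pointwise maximum of the two. Its total mass is $\bar\mu\le cL^nt$, and the points belonging to only one of the two processes have total intensity $\Delta(z)$. The two values of $h_\theta$ can differ only if such a point occurs. By the Mecke formula [11], their expectations differ by at most
$$2H\Delta(z)(\bar\mu^2+2\bar\mu)\lesssim H\Delta(z)L^{2n}t .$$
We integrate over $z$ and use $\sigma_1\le(\Lambda^2/\ell)^{1/n}$:
$$\big|\mathbb ES_{h_\theta}(\chi'_q)-q\,\mathbb ES_{h_\theta}(\chi)\big|\lesssim HL^{2n}(L\sigma_1)^\zeta N\le\delta^3N. \tag{9}$$

*Thinning.* Condition on $\chi'$ and apply Lemma 5 in every cube. Subsets of sparse configurations are sparse, and $S_M\ge M/2$ by (6). Therefore
$$\mathbb ES_{h_\theta}(\chi'_q)-q\,\mathbb ES_{h_{q\theta}}(\chi')\gtrsim\theta^2\delta\ \mathbb E\big[M(\chi');\ \chi'\text{ sparse}\big]. \tag{10}$$
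Dropping the sparsity condition changes the last expectation negligibly.

The function $\Gamma(h)=\int p_{y^*}(x)p_{y^*}(x+h)\,dx$ is continuous, nonnegative, and positive at $0$. We have
$$\mathbb EM(\chi')=\frac Nq\int_{1\le\|u\|\le2}\Gamma(B_\delta^{-1}u)\,du\ \ge\ cN .$$
To see the inequality, restrict the integral to $u_1\in[1,3/2]$ with the other coordinates below a small constant. There $B_\delta^{-1}u$ is close to $0$, because $\sigma_1\to0$ and all widths are at most $\bar\sigma$.

Together, (9) and (10) give the asserted lower bound for $\mathbb ES_{h_\theta}(\chi)-\mathbb ES_{h_{q\theta}}(\chi')$. By Lemmas 2 to 4, the two terms w.o.p. equal $h_\theta(\chi)$ and $h_{q\theta}(\chi')$ up to errors $\lesssim\delta^3N$. Finally, $F_0(\chi)=F_0(\chi')$. □

For wide kernels we need uniform convergence on balls of radius of order $\sqrt\ell$. The usual norm based bound does not tend to zero at this radius. We use the Fourier representation [13, Theorem 10.12]
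$$\|w\|_{\mathcal H_B}^2=\frac1{(2\pi)^{3n/2}\,v}\int|\hat w(\omega)|^2e^{\|B^{-T}\omega\|^2/2}\,d\omega. \tag{11}$$
It shows that narrowing a kernel multiplies the squared norm by at most the ratio of the volumes.

**Lemma 7.** *Fix $c_1,\varepsilon>0$. With probability tending to one,*
$$\mathbb E(y-\bar f(x))^2\le\frac1\ell\sum_i(1-y_if(x_i))_+^2+\varepsilon$$
*for all $B$ with $v\ge\Lambda^2/\ell$ and all $f=w+b$ with $\|w\|_{\mathcal H_B}\le c_1\sqrt\ell$ and $b\in\mathbb R$.*

*Proof.* The loss $(y-\bar f)^2=\min\{2,(1-yf)_+\}^2$ lies in $[0,4]$ and is $4$-Lipschitz in $f$. Since $|w|\le c_1\sqrt\ell$, we may assume $|b|\le c_1\sqrt\ell+1$. Replace $B$ by twice a nearby net point. By (11), it then suffices to treat polynomially many fixed kernels with $v\ge4^{-n}\Lambda^2/\ell$, with $2^nc_1$ in place of $c_1$. At a cost of $4\varepsilon$, we set the loss to zero outside a ball $\Omega$ of probability at least $1-\varepsilon$.

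Partition $\mathbb R^n$ into the preimages under $B$ of cubes of side $\varepsilon$. Only $O(1/v)=O(\ell/\Lambda^2)$ of these cells meet $\Omega$. Let $x^\circ$ be the centre of the cell containing $x$, and put $\Psi(x)=k_B(x,\cdot)-k_B(x^\circ,\cdot)$. Then $\|\Psi(x)\|\le\sqrt n\,\varepsilon$. On $\Omega$ we have
$$|f-f_0-\langle w,\Psi\rangle|\le\varepsilon,$$
where $f_0(x)$ is $f(x^\circ)$ rounded to a multiple of $\varepsilon$. There are only $\exp(O(\ell/\Lambda))$ possible functions $f_0$.

Fix $f_0$. By symmetrization and contraction [14], the expected supremum over $w$ of the true minus the empirical loss of $f_0+\langle w,\Psi\rangle$ is at most $8\cdot2^nc_1\sqrt n\,\varepsilon$. By the bounded differences inequality, the supremum exceeds its mean by $\varepsilon$ with probability at most $e^{-\varepsilon^2\ell/8}$. A union bound over $f_0$ and $B$ proves the claim with a constant multiple of $\varepsilon$, which suffices. □

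## 4 Non-Degeneracy Theorems

**Theorem 8.** *Assume (A) and fix $\bar\sigma$. There is a $\kappa$, depending only on $n$, such that w.o.p. no critical point satisfies*
$$\frac{(\log\ell)^\kappa}{\ell^2}\ \le\ v\ \le\ \frac{(\log\ell)^2}{\ell}.$$

*Proof.* We work on the events of Lemmas 3 and 6 and assume that each class has at least $c\ell$ examples. Suppose that $(B,\theta)$ is such a critical point, with SVM solution $(a,b)$, and put $u=a-a^0$. Since $Z\lesssim N\lesssim\ell$, Lemma 1 applies and gives $\|u\|^2\lesssim\theta N$.

*The parameter $\theta$ is not small.* If $\theta<1$, condition 1 and (2) give $a^TAa\le0$. By Lemma 3 and (5),
$$cN\le a^{0T}Aa^0-a^TAa\le2\|u\|\,\|Aa^0\|+D\|u\|^2\lesssim\sqrt\theta\,N .$$
Hence $\theta\gtrsim1$ in all cases.

*The offset is not large.* By (1), every example with $y_ib\le0$ has $|(Ga)_i|\ge1+|b|$. Thus
$$(1+|b|)\sqrt{c\ell}\le\|Ga\|\le2D\sqrt{2\ell},$$
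and $|b|\le D^2$. With this $b$, condition (1) says that $a$ maximizes $J_\theta$. So $F_\theta(\chi_B)=W$.

*Criticality forbids a first order decrease.* Follow the path $(B_s,e^{-s}\theta)$ and put
$$\phi(s)=e^{-s}\theta\,a^TA(B_s)\,a,$$
with $a$ held fixed. Conditions 1 and 2 give $\dot Q\ge0$ at $s=0$. There $\dot G=\theta(\dot A-A)$, and $\dot A$ has nonnegative entries. From (2) and Lemma 1 we get
$$R^2\phi'(0)\le-W\beta^T\dot G\beta\le W\beta^TA\beta\le2Z/\ell\lesssim N/\ell .$$

For $s\in[0,\delta]$, the entries $e^{-s}A_{ij}(B_s)$ and their second derivatives are bounded by an absolute constant. They are negligible unless $i,j$ are neighbours in $\chi_B$. Since
$$\sum_{i,j\text{ neighbours}}\alpha_i\alpha_j\le8P+2D\|u\|^2\lesssim N,$$
we have $|\phi|,|\phi''|\lesssim N$ on $[0,\delta]$. Put $\bar\theta=(1-\delta^2)\theta$. Using $a$ as a test vector, and then Taylor's theorem,
$$W-F_{q\bar\theta}(\chi_{B_\delta})\le(1-\delta^2)\phi(\delta)-\phi(0)\lesssim\delta^2N. \tag{12}$$

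The function $\theta\mapsto F_\theta$ is convex, being a maximum of affine functions. Testing with $a^b$ shows that $F_0-F_\theta\le(1+|b|)^2Z$. Therefore
$$F_{\bar\theta}(\chi_B)-W\le\delta^2\big(F_0(\chi_B)-F_\theta(\chi_B)\big)\lesssim\delta^2N. \tag{13}$$

Add (12) and (13), and apply Lemma 6 at $\bar\theta$. As $\bar\theta\gtrsim1$, we obtain $\delta N\lesssim\delta^2N$, that is, $\Lambda^{\kappa_0}\lesssim1$. The exponent hidden in this inequality does not depend on $\kappa_0$. Choosing $\kappa_0$ larger than that exponent gives a contradiction. □

We can now describe all critical points.

**Theorem 9.** *Assume (A), fix $\bar\sigma$ and $\varepsilon>0$, and let $\kappa$ be as in Theorem 8. With probability tending to one, every critical point $(B,\theta)$ is of one of the following two types.*

*(a) The kernel is degenerate: $v<(\log\ell)^\kappa/\ell^2$, and $Z$ is at most a fixed power of $\log\ell$. Moreover,*
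$$|Q/\ell-V_0|\le\varepsilon,\qquad\mathbb E(f(x)-\mathbb Ey)^2\le\varepsilon .$$

*(b) The kernel is wide: $v>(\log\ell)^2/\ell$. Moreover,*
$$|Q/\ell-V^*|\le\varepsilon,\qquad\mathbb E(\bar f(x)-g(x))^2\le\varepsilon,$$
*and the error probability of $\operatorname{sign}f$ exceeds the Bayes risk by at most $\varepsilon$.*

*Proof.* By Theorem 8 the kernel is degenerate or wide. All limits below hold in probability, uniformly over the critical points in question.

*Degenerate kernels.* Enlarge the widths, keeping them at most $\bar\sigma$, until $v=\Lambda^\kappa/\ell^2$. This increases every entry of $A$, so Lemma 3 gives $Z\lesssim\Lambda^\kappa$. Lemma 1 then yields $|Q-W_0|\lesssim\Lambda^\kappa$, and $W_0/\ell\to V_0$.

We have $\|w\|^2=\theta^2a^TKa\le W\le2\ell$. By (11) and the boundedness of the densities, $\mathbb Ew(x)^2\le cv\|w\|^2\to0$.

For the offset, put $u=a-a^0$. Both $\|u\|$ and $\|Aa\|_1\le Z(2+\|u\|)$ are polylogarithmic. So for some $i$, both $u_i$ and $(Aa)_i$ are $o(1)$. For this $i$ we have $\alpha_i>0$, and (1) gives $b=\bar y-u_i-\theta(Aa)_i\to\mathbb Ey$.

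*Wide kernels.* Put $\|a\|_K^2=a^TKa$, $r_0^2=1-\|\beta\|^2$, $r_1^2=1-\beta^TK\beta$ and $\rho=r_1/r_0\le1$. Comparing $\beta$ with the uniform vector shows that $\beta^TK\beta$ is at most the mean entry of $K$. This is in turn at most the mean entry for the radial kernel of width $\bar\sigma$, which converges to a constant below one. Hence $\rho\ge r_1\ge c$.

We have $W=\theta\|a\|_K^2+(1-\theta)\|a\|^2$ and $R^2=\theta r_1^2+(1-\theta)r_0^2$. Inserting these into (2) gives
$$\frac{\partial Q}{\partial\theta}=r_1^2\|a\|^2-r_0^2\|a\|_K^2 .$$
Condition 1 thus reads $\rho\|a\|\le\|a\|_K$, with equality if $\theta<1$.

For any $f'=w'+b'$ with $w'\in\mathcal H_B$ and slack vector $\xi'$, put $U(f')=\|\xi'\|+\rho\|w'\|$. This is a square root objective in the spirit of [15]. Since $\sum_ia_i=0$,
$$W=\sum_i\alpha_i\le\sum_i\alpha_i\big(\xi_i'+y_if'(x_i)\big)\le\|a\|\,\|\xi'\|+\|a\|_K\|w'\|. \tag{14}$$
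Hence $W\le\rho^{-1}\|a\|_KU(f')$. For the SVM solution, $\|\xi\|=(1-\theta)\|a\|$ and $\|w\|=\theta\|a\|_K$. Direct substitution gives
$$W=\rho^{-1}\|a\|_KU(f),\qquad Q=r_0^2\,U(f)^2 .$$
In particular, $f$ is a global minimizer of $U$.

The space of the radial kernel of width $\bar\sigma$ is dense in $L^2$ of every finite measure on $\mathbb R^n$ [8, Theorem 4.63]. For any $\varepsilon'>0$ it therefore contains a fixed $w'$ with $\mathbb E(y-w'(x))^2\le V^*+\varepsilon'$. By (11), $\|w'\|_{\mathcal H_B}^2=O(1/v)=o(\ell)$. Comparing $f$ with $w'$, and letting $\varepsilon'$ decrease, we obtain $U(f)^2/\ell\le V^*+o(1)$.

As $\rho\ge c$, this implies $\|w\|=O(\sqrt\ell)$. Lemma 7 now gives
$$V^*+\mathbb E(\bar f-g)^2=\mathbb E(y-\bar f)^2\le\frac{\|\xi\|^2}\ell+o(1)\le\frac{U(f)^2}\ell+o(1)\le V^*+o(1).$$
Thus $\mathbb E(\bar f-g)^2\to0$. The excess error probability is at most $\mathbb E|\bar f-g|$, so it also tends to zero.

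The same chain shows that $\|\xi\|^2/\ell$ and $U(f)^2/\ell$ tend to $V^*$, and hence that $\|w\|=o(\sqrt\ell)$. If $V^*=0$, then $Q/\ell\to0$. If $V^*>0$, then $\theta<1$ and
$$\frac{\theta}{1-\theta}=\frac{\|w\|}{\rho\|\xi\|}\to0 .$$
In that case $\|\beta\|^2\le\beta^TG\beta\le1/\ell+\theta\to0$. So $r_0\to1$ and $Q/\ell\to V^*$. □

The next result confirms the advice given in [4], and it also identifies where the search ends.

**Corollary 10.** *Assume (A), and consider the radial, diagonal or general family with widths at most $\bar\sigma$. With probability tending to one, the following holds for every initial kernel $B^0$ of the family with $v\ge\ell^{-3/2}$. The function $Q(B^0,\cdot)$ has a minimizer $\theta^0\in(0,1]$, the set $\{Q\le Q(B^0,\theta^0)\}$ is compact, and all its critical points are of type (b).*

*With probability tending to one, the volume condition holds for the radial width of [5], capped at $\bar\sigma$. This width is the median distance from a positive example to the nearest negative one.*

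Thus every monotone descent method started at $(B^0,\theta^0)$ has accumulation points. If these are stationary, as in projected gradient descent with a standard line search, the resulting classifiers are Bayes consistent.

*Proof.* We claim that $\inf_\theta Q(B^0,\theta)\le W_0-\ell^{1/3}$. If $B^0$ is intermediate, apply (3) with $\theta$ a sufficiently high fixed power of $1/\Lambda$. Lemma 3 and (5) give $W_0-W\gtrsim N\ge\sqrt\ell$.

If $B^0$ is wide, we use (14), which holds for every $\theta$. For $\theta<1$ the Cauchy–Schwarz inequality turns it into
$$W\le\frac{\|w'\|^2}{\theta}+\frac{\|\xi'\|^2}{1-\theta}.$$
Take $w'$ as in the previous proof and a small fixed $\theta$. Since $V^*<V_0$, this gives $W\le W_0-c\ell$, and the claim follows.

By Lemma 1, $Q>W_0-\ell^{1/3}$ for all degenerate kernels and all $\theta$. The same holds for the continuous extension of $Q$ to $\theta=0$, which equals $(1-1/\ell)W_0$. The sublevel set is therefore a closed subset of the compact set $\{v\ge\Lambda^\kappa/\ell^2\}\times[0,1]$, and it avoids $\theta=0$. Theorem 9 applies to its critical points.

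Finally, the radial kernel with $v=\ell^{-3/2}$ has $P\lesssim\sqrt\ell$ by Lemma 3. Only $o(\ell)$ examples have another example within its width, so the median distance is larger than that width. □

In [4] the parameter $C$ is held fixed. Theorem 8 is false in that setting.

**Proposition 11.** *In every dimension there is a $\nu$ satisfying (A) for which, with probability tending to one, the quotient at $C=1$ has a local minimum over the radial family at an intermediate kernel.*

*Proof.* Spread mass $9/10$ uniformly over a unit cube, with fair random labels. Spread mass $1/20$ uniformly over each of two further disjoint cubes, one labelled $+1$ and the other $-1$. Then $\mathbb Ey=0$ and $V^*=9/10$. Put $p=p_{+1}+p_{-1}$. If the two cubes are small enough, then $\int g^2p^2>2^{-n/2}\int p^2$. We evaluate $Q$ with $\theta=1/2$ at three volumes.

At $v=\ell^{-3/2}$, Lemmas 1 and 3 give $Q\ge W_0-\ell^{2/3}$.

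At $v=1/(\Lambda\ell)$, pair sums concentrate as in the proof of Lemma 3. Hence
$$\frac{a^{0T}Aa^0}N\to(2\pi)^{n/2}\int g^2p^2,\qquad\frac1N\sum_{i,j}A_{ij}^2\to\pi^{n/2}\int p^2 .$$
The remaining terms of $\|Aa^0\|^2$ involve three distinct points. Their absolute values have expected sum $O(tN)=o(N)$. Thus (3) gives $Q\le W_0-c\ell/\Lambda$.

At $v=\Lambda^2/\ell$, we have $R^2\to1$ and $W=2\|w\|^2+2\|\xi\|^2$. Also $W\le2\ell$, because $G\succeq I/2$. Lemma 7 gives $Q\ge(2V^*-o(1))\ell>W_0$.

The minimum of $Q$ between the first and the third volume is therefore attained in the interior. □

## 5 Conclusion

Under assumption (A) and a fixed upper bound on the widths, degeneracy of the kind found in [4] is asymptotically the only way in which a critical point of the radius margin quotient can fail to be Bayes consistent. Failure can be recognized from the Gram matrix, and it is avoided by the usual initialization once $C$ is optimized first. Adapting $C$ together with the kernel is essential: it removes optima at intermediate widths that can exist when $C$ is frozen.

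Our results are asymptotic in a fixed dimension, and the exponent $\kappa$ is far from optimized. They do not cover widths that grow without bound. They also do not say that the non-degenerate optimum is unique, and different optima may approach the Bayes risk at different speeds.

## References

[1] O. Chapelle, V. Vapnik, O. Bousquet, and S. Mukherjee. Choosing multiple parameters for support vector machines. *Machine Learning*, 46(1):131–159, 2002.

[2] K.-M. Chung, W.-C. Kao, C.-L. Sun, L.-L. Wang, and C.-J. Lin. Radius margin bounds for support vector machines with the RBF kernel. *Neural Computation*, 15(11), 2003.

[3] T. Glasmachers and C. Igel. Gradient-based adaptation of general Gaussian kernels. *Neural Computation*, 17(10), 2005.

[4] T. Glasmachers. Degeneracy in model selection for SVMs with radial Gaussian kernel. In *European Symposium on Artificial Neural Networks*, 2006.

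[5] T. Jaakkola, M. Diekhans, and D. Haussler. Using the Fisher kernel method to detect remote protein homologies. In *Intelligent Systems for Molecular Biology*, pages 149–158, 1999.

[6] F. Friedrichs and C. Igel. Evolutionary tuning of multiple SVM parameters. *Neurocomputing*, 64:107–117, 2005.

[7] S. S. Keerthi and C.-J. Lin. Asymptotic behaviors of support vector machines with Gaussian kernel. *Neural Computation*, 15(7), 2003.

[8] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[9] F. Ruan, K. Liu, and M. I. Jordan. Taming nonconvexity in kernel feature selection: favorable properties of the Laplace kernel. arXiv:2106.09387, 2021.

[10] Y. Li and F. Ruan. A variational analysis of kernel learning with learnable linear transformations. arXiv:2502.11665, 2025.

[11] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[12] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

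[13] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[14] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4):791–806, 2011.
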